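# Decision Making under Contamination: Every Loss Can Misrank Gaussian Covariances by a Factor Exponential in √D

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian ambiguity sets replace the likelihood by a loss, so that outliers do not make a pathological model look better than the correct one. We determine how well any loss can do this in the $D$-dimensional Gaussian model with unknown mean and covariance. Fix a contamination level $\eta<1/2$. For every loss of polynomial growth, some contaminated Gaussian makes the loss score a wrong covariance at least as well as the correct one, where the relative condition number of the two is at least
$$\exp\Big\{(1+o(1))\sqrt{8D}\;\Phi^{-1}\big(\tfrac{1}{2-2\eta}\big)\Big\}\qquad\text{as }D\to\infty .$$
An explicit loss attains this exponent. The lower bound needs no smoothness, convexity or equivariance. For rotation-invariant losses, a single contaminated distribution gives the two models identically distributed losses, so trimming and bandwidth selection do not help. For losses that depend only on the determinant and, monotonically, on the Mahalanobis distance, the same bound holds for the global minimiser. As a consequence, we exhibit a two-model portfolio problem in which ambiguity sets built on a Fisher-consistent loss overstate the optimal risk by a factor exponential in $\sqrt D$.

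## 1. Introduction

A decision-maker who builds an ambiguity set around a fitted model inherits the errors of that fit. If outliers pull the model away from the distribution of the test data, the worst-case risk can be far too pessimistic. Dellaporta, O'Hara and Damoulas (2025) address this with Distributionally Robust Optimisation over Robust Bayesian Ambiguity Sets (DRO-RoBAS). Their sets are centred at the predictive of a Nonparametric Learning (NPL) posterior, whose loss comes from the Maximum Mean Discrepancy (MMD).

They motivate the method by a comparison in one dimension. Under contamination, likelihood-based ambiguity sets rank a pathological Gaussian ahead of the correct one, while the MMD restores the right order. They then apply the method to portfolio selection with unknown mean and covariance, and suggest other robust losses as further instances of the framework. This raises a question about the whole approach: *with the best possible loss, how wrong can a model be and still be ranked as highly as the correct one?*

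For Gaussian means, standard robust losses pay a factor of order $\sqrt D$ (Lai et al., 2016; Chérief-Abdellatif and Alquier, 2022). We show that for covariances the price is exponential in $\sqrt D$ for every loss of polynomial growth, and we find the exact constant in the exponent. The problem itself is not this hard, since criteria based on one-dimensional projections have an error that does not depend on $D$ (Donoho and Liu, 1988; Chen et al., 2018). The obstruction comes from scoring each observation separately against each model.

The proof constructs two covariance matrices with the same spectrum. The second inflates one variance exponentially and compensates with very small changes to many others. Once the orientation of the problem is averaged out, a fraction $\eta$ of outliers cancels the evidence for those changes exactly.

For arbitrary losses our result concerns rankings. It therefore applies to posterior odds, to sublevel sets of the loss and to selection within submodels. For losses monotone in the Mahalanobis distance we also bound the unrestricted minimiser.

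## 2. Background

Let $\Xi=\mathbb R^D$ and $\mathbb P_\theta=\mathcal N(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)\in\Theta$ and $\Sigma$ is positive definite. In the contamination model of Huber (1964), the training data follow
$$\mathbb P^\star=(1-\eta)\mathbb P_\theta+\eta\,\mathbb Q,\qquad 0<\eta<\tfrac12, \tag{1}$$
and decisions are evaluated under $\mathbb P_\theta$. We write $\Phi$ and $G_n$ for the $\mathcal N(0,1)$ and $\chi^2_n$ distribution functions, and $d^2(\xi;\theta)=(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)$.

### 2.1 Loss-Based Posteriors and Ambiguity Sets

Let $L:\Xi\times\Theta\to\mathbb R$ be a loss. The NPL posterior (Lyddon et al., 2018; Fong et al., 2019) is the law of $\arg\min_\theta\mathbb E_{\mathbb P}[L(\xi;\theta)]$ when $\mathbb P$ is drawn from a Dirichlet Process (DP) posterior. The generalised posterior of Bissiri et al. (2016) multiplies the prior by $\exp\{-\beta\sum_iL(\xi_i;\theta)\}$ for some $\beta>0$. Both favour parameters with small expected loss.

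The MMD posterior of Dellaporta et al. (2022) is of the first kind. Up to a term free of $\theta$, the squared MMD between $\mathbb P$ and $\mathbb P_\theta$ is the $\mathbb P$-expectation of
$$L(\xi;\theta)=\mathbb E_{\zeta,\zeta'\sim\mathbb P_\theta}[k(\zeta,\zeta')]-2\,\mathbb E_{\zeta\sim\mathbb P_\theta}[k(\xi,\zeta)].$$
Other examples are the density power divergence (Basu et al., 1998) and heavy-tailed likelihoods.

Given a cost $f_x$ and an ambiguity set $\mathcal A$ around the posterior predictive, the decision-maker solves $\min_x\sup_{\mathbb P\in\mathcal A}\mathbb E_{\mathbb P}[f_x(\xi)]$. Recent work has studied the set $\mathcal A$ under contamination. Dellaporta et al. (2026) give excess-risk bounds for MMD balls, and Chen et al. (2026) observe that such balls can have infinite worst-case risk. Our results concern the centre of the set, so they hold whatever its shape and radius.

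### 2.2 Maximum Bias of Covariance Estimators

We measure error by the usual relative condition number,
$$\rho(\theta,\theta')=\lambda_{\max}(\Sigma^{-1}\Sigma')\big/\lambda_{\min}(\Sigma^{-1}\Sigma').$$

Several classical results treat particular affine-equivariant estimators. Monotone M-estimators have breakdown point of order $1/D$ (Maronna, 1976), and Adrover (1998) studied minimax bias among M-estimators. The minimum volume ellipsoid (MVE) of Rousseeuw (1985) has breakdown point $1/2$. In the work closest to ours, Yohai and Maronna (1990) computed its maximum bias and found that it can be very large well before breakdown. Rocke (1996) reported related difficulties for S-estimators. The general lower bounds of He and Simpson (1993) concern locally linear estimators. We know of no earlier lower bound for covariances that holds for all losses at a fixed contamination level.

One cannot simply reduce the problem to affine-equivariant losses. The general linear group is not amenable, so the Hunt–Stein averaging argument fails for it, and equivariant covariance estimators need not be minimax (James and Stein, 1961). We average only over the orthogonal group.

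## 3. The Limits of Loss-Based Ambiguity Sets

We impose only enough regularity for the expectations to exist.

**Assumption 3.1.** The loss $L$ is Borel measurable. For each compact $\Theta_0\subset\Theta$, the function $\sup_{\theta\in\Theta_0}|L(\xi;\theta)|$ is bounded by a polynomial in $\|\xi\|$.

The loss may depend on $D$ and $\eta$. Its **worst-case distortion** is
$$W_D(L,\eta):=\sup\big\{\rho(\theta,\theta'):\ \mathbb E_{\mathbb P^\star}[L(\xi;\theta')]\le\mathbb E_{\mathbb P^\star}[L(\xi;\theta)]\big\}.$$
The supremum runs over $\theta,\theta'\in\Theta$ and over $\mathbb P^\star$ as in (1), with all moments of $\mathbb Q$ finite. For any such pair, every sublevel set of the expected loss that contains $\theta$ also contains $\theta'$. Set
$$\gamma_\eta:=\sqrt8\;\Phi^{-1}\Big(\frac1{2(1-\eta)}\Big).$$
This is $\sqrt8$ times the maximum bias of the univariate median (Huber, 1964). For example, $\gamma_{0.1}\approx0.40$ and $\gamma_{0.2}\approx0.90$. Appendix A contains all proofs.

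### 3.1 Two Models That No Loss Separates

The lower bound rests on an identity in distribution that does not refer to any loss.

**Theorem 3.2.** *Let $\eta\in(0,1/2)$ and suppose that one of the following holds:*

*(i) $K=e^{\gamma\sqrt D}$, where $0<\gamma<\gamma_\eta$ and $D\ge D_0(\eta,\gamma)$;*

*(ii) $K=2^{\lfloor c_0\eta\sqrt D\rfloor}$, where $c_0\eta\sqrt D\ge1$ and $c_0>0$ is a universal constant.*

*Then there exist diagonal matrices $\Sigma,\Sigma'$ with the same eigenvalues, all in $[1,K]$, and a distribution $\mathbb Q$ with all moments finite, with the following properties.*

1. *Two coordinates have variances $(1,K)$ under $\Sigma$ and $(K,K/q)$ under $\Sigma'$, for some $q\in(1,2]$. In particular, $\theta=(0,\Sigma)$ and $\theta'=(0,\Sigma')$ satisfy $\rho(\theta,\theta')\ge K$.*
2. *If $\xi\sim\mathbb P^\star=(1-\eta)\mathbb P_\theta+\eta\mathbb Q$ and $O$ is an independent Haar-distributed orthogonal matrix, then*
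$$(O\xi,\;O\Sigma O^\top)\overset{d}{=}(O\xi,\;O\Sigma'O^\top). \tag{2}$$

Call $L$ *rotation invariant* if $L(O\xi;O\mu,O\Sigma O^\top)=L(\xi;\mu,\Sigma)$ for all orthogonal $O$. Call it *Fisher consistent* if $\mathbb E_{\mathbb P_\theta}[L(\xi;\theta)]<\mathbb E_{\mathbb P_\theta}[L(\xi;\theta')]$ whenever $\theta'\ne\theta$. The MMD loss of any bounded, radial, characteristic kernel has both properties.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

*(a) For every measurable rotation-invariant $L$, the variables $L(\xi;\theta)$ and $L(\xi;\theta')$ have the same law under $\mathbb P^\star$.*

*(b) Every loss satisfying Assumption 3.1 has $W_D(L,\eta)\ge K$.*

*(c) In case (i), after increasing $D_0$, there is another contaminating distribution with the following property. For every Fisher-consistent $L$ satisfying Assumption 3.1, some common rotation of $(\theta,\theta',\mathbb P^\star)$ gives $\mathbb E_{\mathbb P^\star}[L(\xi;\theta')]<\mathbb E_{\mathbb P^\star}[L(\xi;\theta)]$. If $L$ is rotation invariant, no rotation is needed.*

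**Remark 3.4.** In (a), one distribution $\mathbb P^\star$ works for all invariant losses at once. The two models therefore remain tied when the radial kernel or its bandwidth is chosen after seeing $\mathbb P^\star$. They also remain tied when the mean loss is replaced by a median, a trimmed mean or any other functional of the law of the loss.

### 3.2 An Optimal Loss

The constant $\gamma_\eta$ is attained by writing the MVE criterion as an expected loss. For large $D$, define $\tau$ by $(1-\eta)G_D(\tau)=\frac12+\frac1D$, and let
$$L_\circ(\xi;\theta):=\frac{\tfrac12-\mathbf 1\{d^2(\xi;\theta)\le\tau\}}{\det\Sigma}.$$

**Theorem 3.5.** *For fixed $\eta\in(0,1/2)$, we have $\log W_D(L_\circ,\eta)\le(\gamma_\eta+o(1))\sqrt D$. Consequently, with the infimum taken over all losses satisfying Assumption 3.1,*
$$\lim_{D\to\infty}\frac1{\sqrt D}\,\inf_L\log W_D(L,\eta)=\gamma_\eta .$$

The ranking induced by $L_\circ$ is affine invariant, so giving up equivariance gains nothing in the leading exponent. The infimum does not require Fisher consistency.

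**Remark 3.6.** Other criteria do far better. Following Donoho and Liu (1988), rank models by $\sup_H|\mathbb P^\star(H)-\mathbb P_\theta(H)|$ over half-spaces $H$. The correct model scores at most $\eta$. If $\theta'$ scores no worse, every univariate projection of $\mathbb P_{\theta'}$ is within Kolmogorov distance $2\eta$ of that of $\mathbb P_\theta$. Comparing them one standard deviation either side of the true mean gives $\rho(\theta,\theta')=1+O(\eta)$ for $\eta\le1/20$, in every dimension.

### 3.3 Bias of the Global Minimiser

Many robust losses depend on an observation only through its Mahalanobis distance. For these the minimiser itself is distorted, even when the correct covariance is the identity. The argument uses stochastic dominance of residuals, as Yohai and Zamar (1993) do for regression.

**Theorem 3.7.** *Let $0<\gamma<\gamma_\eta$. For all large $D$ there is $\sigma>0$ such that the following holds under $\mathbb P^\star=(1-\eta)\mathcal N(0,I)+\eta\,\mathcal N(0,\sigma^2e_1e_1^\top)$. For every $\theta=(\mu,\Sigma)$ such that $\Sigma$ has condition number at most $e^{\gamma\sqrt D}$, there is $\theta'=(0,\Sigma')$ with $\det\Sigma'=\det\Sigma$ and*
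$$\mathbb P^\star\{d^2(\xi;\theta')\le s\}>\mathbb P^\star\{d^2(\xi;\theta)\le s\}\qquad\text{for all }s>0. \tag{3}$$
*In particular, let $L(\xi;\theta)=F(d^2(\xi;\theta),\det\Sigma)$ satisfy Assumption 3.1, with each $F(\cdot,v)$ non-decreasing and non-constant on $(0,\infty)$. Then every minimiser of $\mathbb E_{\mathbb P^\star}[L]$ over $\Theta$ has a covariance with condition number above $e^{\gamma\sqrt D}$.*

This class contains the Gaussian and Student likelihoods, the density power divergence and $L_\circ$.

## 4. The Portfolio Optimisation Problem

Consider an investor who divides wealth between two funds with orthonormal loadings $u,v\in\mathbb R^D$. Returns are centred, and the aim is to minimise variance:
$$f_x(\xi)=\big(x\,u^\top\xi+(1-x)\,v^\top\xi\big)^2,\qquad x\in[0,1].$$
We consider NPL posteriors with a fixed DP prior whose base measure has all moments finite, including the case of zero concentration. We also consider generalised posteriors with a fixed $\beta$ and a positive prior.

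**Corollary 4.1.** *Let $0<\gamma<\gamma_\eta$, let $D$ be large and put $K=e^{\gamma\sqrt D}$. For every Fisher-consistent loss satisfying Assumption 3.1, there exist a two-element Gaussian model $\{\mathbb P_\theta,\mathbb P_{\theta'}\}$, a training distribution (1) and funds $u,v$ such that $\min_x\mathbb E_{\mathbb P_\theta}[f_x]\le1$, and the following hold almost surely for either posterior.*

1. *Any ambiguity sets $\mathcal A_n$ containing the posterior predictive satisfy*
$$\liminf_{n\to\infty}\ \inf_x\sup_{\mathbb P\in\mathcal A_n}\mathbb E_{\mathbb P}[f_x]\ge K/3 .$$
2. *The portfolio minimising the predictive risk converges to one with out-of-sample risk at least $K/4$.*

The posterior mistakes the safest direction for the riskiest one. Shrinking the ambiguity set cannot remove the resulting pessimism, because it is already present at the centre.

## 5. Conclusion

In the Gaussian model, the smallest worst-case distortion of a loss is $\exp\{(\gamma_\eta+o(1))\sqrt D\}$. By case (ii) of Theorem 3.2, bounded distortion requires $\eta=O(D^{-1/2})$. Dimension-free rankings therefore need a criterion that is not an expected loss. The NPL construction allows this, since a DP posterior can be pushed forward through a projection criterion such as that of Remark 3.6.

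Our results have limits. For a general loss we bound the ranking, and we make no claim about its minimiser over all of $\Theta$. The matrices in Theorem 3.2 are themselves ill-conditioned, although the correct covariance in Theorem 3.7 is the identity. Criteria with a parameter-dependent term quadratic in $\mathbb P$, such as kernel Stein discrepancies, are not covered. Finally, the bounds concern large $D$ and do not conflict with the five-dimensional experiments of Dellaporta et al. (2025).

---

# Supplementary Material

## A. Proofs of Theoretical Results

Throughout, $\kappa:=\eta/(1-\eta)$, TV denotes total variation distance, and $c,C$ are positive universal constants. The following lemma identifies the constant $\gamma_\eta$.

**Lemma A.1.** *If $n\to\infty$ and $(r-1)\sqrt n\to\gamma>0$, then*
$$\mathrm{TV}\big(\mathcal N(0,I_n),\mathcal N(0,rI_n)\big)=\sup_s\{G_n(s)-G_n(s/r)\}\longrightarrow2\Phi(\gamma/\sqrt8)-1 .$$
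*The limit is less than $\kappa$ if and only if $\gamma<\gamma_\eta$.*

*Proof.* The likelihood ratio is monotone in $\|\xi\|^2$, which gives the equality. After centring by $n$ and scaling by $\sqrt{2n}$, the variables $\chi_n^2$ and $r\chi^2_n$ converge to $\mathcal N(0,1)$ and $\mathcal N(\gamma/\sqrt2,1)$. Their distribution functions converge uniformly, which gives the limit. The last claim follows from $(1+\kappa)/2=1/(2-2\eta)$. ∎

### A.1 Proof of Theorem 3.2

**The two matrices.** Fix integers $B\ge1$ and $m\ge48$, and let $q=e^h$ with $0<h\le\log2$. Put $K=q^B$. Split the coordinates into blocks $0,\dots,B$ of sizes $m_0=\dots=m_{B-1}=m$ and $m_B\in[m,2m]$. Let $\Sigma$ be diagonal, with variance $q^i$ on block $i$.

Choose four distinct coordinates $a_i,b_i,c_i,d_i$ in block $i$. Form *new blocks* by the following moves:

- $a_i$ and $b_i$ move to block $i-1$, for $1\le i\le B$;
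- $c_i$ moves to block $i+1$, for $0\le i\le B-1$;
- $a_0$ moves to block $B$.

Each interior block loses and gains three coordinates, and each end block loses and gains two. The sizes are therefore unchanged. Let $\Sigma'$ be diagonal, with variance $q^i$ on new block $i$. Then $\Sigma'=\Pi\Sigma\Pi^\top$ for a permutation matrix $\Pi$. The coordinates $(a_0,a_B)$ give property 1.

Let $t_i(\xi)$ and $t_i'(\xi)$ be the sums of squares of $\xi$ over block $i$ and new block $i$. The vectors $t(\xi)$ and $t'(\xi)=t(\Pi^\top\xi)$ lie in $[0,\infty)^{B+1}$, and both sum to $\|\xi\|^2$.

**Lemma A.2.** *If $t(\xi)$ and $t'(\xi)$ have the same law under $\mathbb P^\star$, then (2) holds.*

*Proof.* For bounded measurable $\varphi$, put $\bar\varphi(\xi)=\int\varphi(O\xi,O\Sigma O^\top)\,dO$. Orthogonal maps acting within blocks fix $\Sigma$. By invariance of Haar measure, $\bar\varphi$ therefore depends on $\xi$ only through $t(\xi)$. Substituting $O\Pi^\top$ for $O$ gives
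$$\int\varphi(O\xi,O\Sigma'O^\top)\,dO=\bar\varphi(\Pi^\top\xi),$$
which is the same function evaluated at $t'(\xi)$. ∎

**What one outlier can do.** Let $y,y'\in[0,\infty)^{B+1}$ have equal sums, and put $J_i=\sum_{j\le i}(y_j'-y_j)$, so that $J_{-1}=J_B=0$. Write $J^\pm$ for positive and negative parts. Call $(y,y')$ a *link* if
$$J_{i-1}^++J_i^-\le y_i\qquad\text{for }0\le i\le B. \tag{4}$$
Call $y$ *typical* if $\big|\sum_{j\le i}(y_j-m_jq^j)\big|\le mq^i/8$ for all $i$.

**Lemma A.3.**

*(a) For each link $(y,y')$ there is a point $\zeta(y,y')\in\mathbb R^D$, continuous in $(y,y')$, with $t(\zeta)=y$ and $t'(\zeta)=y'$.*

*(b) Any two typical vectors with equal sums form a link.*

*(c) Any two vectors with equal sums are joined by a chain of $2B$ links, which depends continuously on them.*

*Proof.* (a) Give $b_i$, $c_i$ and $d_i$ the non-negative values with squares $J_{i-1}^+$, $J_i^-$ and $y_i-J_{i-1}^+-J_i^-$. Set all other coordinates to zero. Then $t(\zeta)=y$. The only coordinates of new block $i$ that can be non-zero are $d_i$, $b_{i+1}$ and $c_{i-1}$, where these exist. Hence
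$$t_i'(\zeta)=(y_i-J_{i-1}^+-J_i^-)+J_i^++J_{i-1}^-=y_i+J_i-J_{i-1}=y_i'. \tag{5}$$

(b) Typicality gives $|J_i|\le mq^i/4$ and $y_i\ge3mq^i/4$, so (4) holds.

(c) For a link, (5) shows that $J_i^++J_{i-1}^-\le y_i'$. This is condition (4) for $(y',y)$, so links can be reversed. The shift
$$y\mapsto(0,y_0,\dots,y_{B-2},\,y_{B-1}+y_B)$$
is a link, because it has $J_i=-y_i$ for $i<B$. After $B$ shifts, all the mass is in the last entry. Apply $B$ shifts to each of the two vectors and reverse the second chain. ∎

**The contamination.** Let $\nu$ and $\nu'$ be the laws of $t(\xi)$ and $t'(\xi)$ when $\xi\sim\mathcal N(0,\Sigma)$.

**Lemma A.4.** *There is a universal $c_1>0$ such that property 2 holds, for some $\mathbb Q$ with all moments finite, whenever*
$$\mathrm{TV}(\nu,\nu')+8B(B+1)e^{-c_1mh}\le\kappa. \tag{6}$$

*Proof.* We first bound the probability of an atypical vector. Under either law, $q^{-i}\sum_{j\le i}y_j$ has the form $\sum_kw_kZ_k^2$ with independent standard normal $Z_k$. A coordinate in old or new block $j$ has weight at most $2q^{j-i}$. Thus $\max_kw_k\le2$ and
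$$\sum_kw_k^2\le\frac{8m}{1-q^{-2}}\le\frac{8m}h.$$

Under $\nu$, the mean of $\sum_{j\le i}y_j$ is $\sum_{j\le i}m_jq^j$. Under $\nu'$ it is the same for $i=B$. For $i<B$ it is larger by $2q^{i+1}-q^i-1$, which is at most $3q^i\le mq^i/16$. Bernstein's inequality states that
$$\Pr\Big\{\Big|\sum_kw_k(Z_k^2-1)\Big|>s\Big\}\le2\exp\Big\{-c\min\Big(\frac{s^2}{\sum_kw_k^2},\frac s{\max_kw_k}\Big)\Big\}.$$
Take $s=m/16$ and a union bound over $i$. Each of $\nu$ and $\nu'$ then gives atypical vectors probability at most $2(B+1)e^{-c_1mh}$.

Next we couple the two laws. The sum of the entries has the same law under $\nu$ and $\nu'$, and this remains true after their common part $\nu\wedge\nu'$ is removed. Couple the common parts identically, and couple the remainders conditionally independently given the sum. This gives $Y\sim\nu$ and $Y'\sim\nu'$ with equal sums and $\Pr(Y\ne Y')=\mathrm{TV}(\nu,\nu')$.

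Join them by a chain of links $Y'=y^0,y^1,\dots,y^N=Y$. By Lemma A.3 we can take $N=0$ if $Y=Y'$, $N=1$ if they are distinct and both typical, and $N=2B$ otherwise. Then $\mathbb E[N]\le\kappa$ by (6). Define the probability measure
$$\mathbb Q:=\frac1\kappa\,\mathbb E\Big[\sum_{j=1}^N\delta_{\zeta(y^{j-1},y^j)}\Big]+\Big(1-\frac{\mathbb E[N]}\kappa\Big)\delta_0 .$$
Each point in the sum has squared norm $\sum_iY_i$, so $\mathbb Q$ has all moments finite.

Let $\varphi$ be bounded and measurable. Since $t(0)=t'(0)$, Lemma A.3(a) gives a telescoping sum:
$$\kappa\,\mathbb E_{\mathbb Q}[\varphi(t)-\varphi(t')]=\mathbb E\sum_{j=1}^N\big\{\varphi(y^{j-1})-\varphi(y^j)\big\}=\int\varphi\,d\nu'-\int\varphi\,d\nu .$$
The right-hand side equals $-\mathbb E_{\mathbb P_\theta}[\varphi(t)-\varphi(t')]$. Since $\mathbb P^\star=(1-\eta)(\mathbb P_\theta+\kappa\mathbb Q)$, the vectors $t$ and $t'$ have the same law under $\mathbb P^\star$. Lemma A.2 completes the proof. ∎

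It remains to bound $\mathrm{TV}(\nu,\nu')$. Both laws are products over blocks, with factors $\nu_i$ and $\nu_i'$. We use the squared Hellinger distance $H^2=\int(\sqrt p-\sqrt{p'})^2$. It is jointly convex and subadditive over products, and it satisfies $\mathrm{TV}^2\le H^2\le\chi^2$.

**Lemma A.5.** *$H^2(\nu_i,\nu_i')\le3/m$ for every $i$.*

*Proof.* After division by $q^i$, the two laws are those of $S+V$ and $S+V'$. Here $S\sim\chi^2_{m_i-3}$ is independent of $V=\sum_{k\le3}Z_k^2$ and $V'=\sum_{k\le3}w_kZ_k^2$, where $w_k\in[0,2]$. Hence $\mathbb E(V-V')^2\le\mathbb EV^2=15$.

For $n\ge5$, the $\chi^2_n$ density has an absolutely continuous square root and Fisher information $1/(2(n-4))$ for location. A shift by $s$ therefore gives $H^2\le s^2/(8(n-4))$. By joint convexity, $H^2(\nu_i,\nu_i')\le15/(8(m-7))\le3/m$. ∎

*Proof of Theorem 3.2, case (ii).* Take $q=2$, $B=\lfloor c_0\eta\sqrt D\rfloor$ and $m=\lfloor D/(B+1)\rfloor$. For small $c_0$,
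$$m\ge\frac D{4B}\ge\frac B{4c_0^2\eta^2},$$
so $m\ge\max(48,B+1)$ and $m_B=D-Bm\in[m,2m]$. Lemma A.5 gives
$$\mathrm{TV}(\nu,\nu')\le\sqrt{3(B+1)/m}\le Cc_0\eta.$$
The second term of (6) is at most $8m^2e^{-c_1m\log2}\le Cm^{-1/2}\le2Cc_0\eta$. Thus (6) holds if $c_0$ is small enough. ∎

*Proof of Theorem 3.2, case (i).* Take $m=\lfloor D^{1/3}\rfloor$, $B=\lfloor D/m\rfloor-1$ and $h=\gamma\sqrt D/B$. Then $K=e^{\gamma\sqrt D}$, and
$$h\asymp D^{-1/6},\qquad mh\asymp D^{1/6},\qquad mh^2=O(1).$$
The second term of (6) tends to zero. By Lemma A.5, the two end blocks contribute $O(m^{-1/2})$ to the total variation.

Consider an interior block. After division by $q^i$, $\nu_i$ is the law of $S\sim\chi^2_m$ and $\nu_i'$ is the law of $RS$, where
$$R=1+(q-1)(U_1^2+U_2^2)-(1-q^{-1})U_3^2$$
and $U$ is uniform on the unit sphere of $\mathbb R^m$, independent of $S$. Put
$$r:=\mathbb E[R]=1+\frac{h+O(h^2)}m,\qquad\varepsilon:=R/r-1.$$
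Then $\mathbb E[\varepsilon]=0$, $|\varepsilon|=O(h)$ and $\mathbb E[\varepsilon^2]=O(h^2/m^2)$.

Let $g_v$ be the density of $vS$. For $v,v'$ near $1$, direct integration gives
$$\int g_vg_{v'}/g_1=\{1-(v-1)(v'-1)\}^{-m/2}.$$
Let $\varepsilon'$ be an independent copy of $\varepsilon$. Since $m|\varepsilon\varepsilon'|=O(1)$, Taylor's theorem yields
$$\chi^2(RS\,\|\,rS)=\mathbb E\big[(1-\varepsilon\varepsilon')^{-m/2}\big]-1=\tfrac m2(\mathbb E\varepsilon)^2+O\big(m^2(\mathbb E\varepsilon^2)^2\big)=O(h^4/m^2).$$
As $Bh^4/m^2\to0$, replacing $R$ by $r$ in all interior blocks changes $\nu'$ by $o(1)$ in total variation.

Let $n=(B-1)m$. After this replacement, the interior parts of $\nu$ and $\nu'$ are the images of $\mathcal N(0,I_n)$ and $\mathcal N(0,rI_n)$ under the same map. Moreover $(r-1)\sqrt n\to\gamma$. Lemma A.1 gives
$$\limsup_{D\to\infty}\mathrm{TV}(\nu,\nu')\le2\Phi(\gamma/\sqrt8)-1<\kappa,$$
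so (6) holds for large $D$. ∎

### A.2 Proof of Corollary 3.3

(a) Apply the map $(\xi,\Sigma)\mapsto L(\xi;0,\Sigma)$ to both sides of (2) and use invariance.

(b) Define
$$\Delta(O,\mathbb P):=\mathbb E_{\xi\sim\mathbb P}\big[L(O\xi;0,O\Sigma'O^\top)-L(O\xi;0,O\Sigma O^\top)\big].$$
The matrices involved lie in a compact set, so Assumption 3.1 justifies Fubini's theorem. By (2), $\int\Delta(O,\mathbb P^\star)\,dO=0$, and hence $\Delta(O,\mathbb P^\star)\le0$ for some $O$. Rotation by $O$ preserves both $\rho$ and the form (1).

(c) Choose $\eta_0<\eta$ with $\gamma<\gamma_{\eta_0}$, and let $\mathbb P_0$ be the contaminated distribution given by Theorem 3.2 at level $\eta_0$. The matrices $\Sigma,\Sigma'$ depend only on $\gamma$ and $D$, so they are unchanged. Put $\mathbb P^\star=(1-\delta)\mathbb P_0+\delta\,\mathbb P_{\theta'}$, where $(1-\delta)(1-\eta_0)=1-\eta$. This has the form (1), and Fisher consistency gives
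$$\int\Delta(O,\mathbb P^\star)\,dO=\delta\int\Delta(O,\mathbb P_{\theta'})\,dO<0.$$
Hence $\Delta(O,\mathbb P^\star)<0$ for some $O$. If $L$ is invariant, $\Delta$ does not depend on $O$. ∎

### A.3 Proof of Theorem 3.5

We use the fact that, among sets of a given volume, a centred ball has the largest standard Gaussian measure. This holds because the density is radially decreasing.

An affine change of variables multiplies all values of $L_\circ$ by the same positive constant, so we may take $\theta=(0,I)$. The definition of $\tau$ gives $\mathbb E_{\mathbb P^\star}[L_\circ(\xi;\theta)]\le-1/D$.

Suppose that $\theta'=(\mu',\Sigma')$ scores no worse, and let $E=\{\xi:d^2(\xi;\theta')\le\tau\}$. Then $\mathbb P^\star(E)-\frac12\ge\det\Sigma'/D$. With $z=\gamma_\eta/\sqrt8$, it follows that
$$\det\Sigma'\le D,\qquad\mathbb P_\theta(E)\ge\frac{1/2-\eta}{1-\eta}=\Phi(-z).$$

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma'$. Project $E$ along its longest axis. The image has the volume of a $(D-1)$-dimensional ball with squared radius $\tau(\det\Sigma'/\lambda_1)^{1/(D-1)}$. Therefore
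$$G_{D-1}\big(\tau(D/\lambda_1)^{1/(D-1)}\big)\ge\Phi(-z).$$
Writing $\tau'=G_{D-1}^{-1}(\Phi(-z))$, we obtain $\lambda_1\le D(\tau/\tau')^{D-1}$. By the central limit theorem,
$$\tau=D+z\sqrt{2D}+o(\sqrt D),\qquad\tau'=D-z\sqrt{2D}+o(\sqrt D).$$
Hence $\log\lambda_1\le(\gamma_\eta+o(1))\sqrt D$.

The set $E$ also lies in a slab of half-width $\sqrt{\tau\lambda_D}$. Thus $\Phi(-z)\le\sqrt{\tau\lambda_D}$, and $1/\lambda_D=O(D)$. These two bounds control $\rho=\lambda_1/\lambda_D$ uniformly in $\theta'$ and $\mathbb Q$. The matching lower bound is Corollary 3.3(b) with $\gamma\uparrow\gamma_\eta$. ∎

### A.4 Proof of Theorem 3.7

Choose $\gamma'\in(\gamma,\gamma_\eta)$ and put $a=\gamma'/\sqrt D$ and $\sigma^2=e^{a(D-1)}$. The matrix $A=\mathrm{diag}(\sigma^2,e^{-a},\dots,e^{-a})$ has determinant one. Given $\theta$, let $v=(\det\Sigma)^{1/D}$ and $\theta'=(0,vA)$. For large $D$, the bound on the condition number gives $\Sigma_{11}/v\le e^{\gamma\sqrt D}\le\sigma^2/D^2$.

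The ellipsoid $\{v\,d^2(\xi;\theta)\le s\}$ has the volume of a ball of radius $\sqrt s$. It lies in the slab $|\xi_1-\mu_1|\le\sigma\sqrt s/D$. Applying the fact from Appendix A.3 in dimensions $D$ and $1$,
$$\mathbb P^\star\{v\,d^2(\xi;\theta)\le s\}\le(1-\eta)G_D(s)+\eta\,G_1(s/D^2).$$
The variable $v\,d^2(\xi;\theta')=\xi^\top A^{-1}\xi$ is at most $e^a\|\xi\|^2$, and it has law $\chi^2_1$ under the contaminating distribution. So
$$\mathbb P^\star\{v\,d^2(\xi;\theta')\le s\}\ge(1-\eta)G_D(e^{-a}s)+\eta\,G_1(s).$$
It therefore suffices to show that, for large $D$,
$$G_D(s)-G_D(e^{-a}s)<\kappa\,\{G_1(s)-G_1(s/D^2)\}\qquad\text{for all }s>0. \tag{7}$$
We check three ranges.

- **$s\le D/4$.** The left side is at most $G_1(s)G_{D-1}(D/4)=o(1)\,G_1(s)$. Also $G_1(s/D^2)\le\sqrt s/D$ and $G_1(s)\ge\min(\sqrt s,1)/3$, so $G_1(s/D^2)=O(D^{-1/2})\,G_1(s)$.
- **$D/4\le s\le4D$.** The right side tends uniformly to $\kappa$. By Lemma A.1, the supremum of the left side over all $s$ has a limit below $\kappa$.
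- **$s\ge4D$.** The left side is at most $\Pr(\chi^2_D>s/2)\le2^{D/2}e^{-s/8}\le e^{-s/30}$. The right side is at least $\kappa\Pr(\sqrt s/D<|Z|\le\sqrt s/D+1)\ge\frac\kappa4e^{-s/D^2}$.

This proves (7), and hence (3). Both distances have continuous laws on $(0,\infty)$. Integrating (3) against the non-zero measure $dF(\cdot,\det\Sigma)$ gives $\mathbb E_{\mathbb P^\star}[L(\xi;\theta')]<\mathbb E_{\mathbb P^\star}[L(\xi;\theta)]$, so $\theta$ is not a minimiser. ∎

### A.5 Proof of Corollary 4.1

Take the rotated triple $(\theta,\theta',\mathbb P^\star)$ from Corollary 3.3(c). The function $g=L(\cdot;\theta')-L(\cdot;\theta)$ has negative mean and finite variance under $\mathbb P^\star$.

By the strong law of large numbers, the generalised posterior probability of $\theta'$ tends to one almost surely. Under the DP posterior, $\mathbb E_{\mathbb P}[g]$ has mean tending to $\mathbb E_{\mathbb P^\star}[g]$ and variance $O(1/n)$, almost surely. By Chebyshev's inequality, the NPL probability of $\theta'$ also tends to one.

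Let $u,v$ be the rotated coordinate vectors from property 1 of Theorem 3.2. Then
$$\mathbb E_{\mathbb P_\theta}[f_x]=x^2+(1-x)^2K,\qquad\mathbb E_{\mathbb P_{\theta'}}[f_x]=x^2K+(1-x)^2K/q .$$
The first expression equals $1$ at $x=1$. The predictive risk converges uniformly in $x$ to the second, whose minimum is $K/(1+q)\ge K/3$. Since $\mathcal A_n$ contains the predictive, claim 1 follows.

The second expression has the unique minimiser $x=1/(1+q)<1/2$, so the predictive minimisers converge to it. Its risk under $\mathbb P_\theta$ exceeds $K/4$, which proves claim 2. ∎
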